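# Two-Sided Energy Games: Presburger-Definable Winning Capacities for ω-Regular Games with One Battery per Player

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an ω-regular energy game, a system must satisfy an ω-regular condition without overdrawing its battery. If only the system has a battery, one finite capacity is known to be as good as unbounded accumulation. This fails when the environment has a battery too. The capacity that the system needs then depends on that of the environment.

In this paper, we solve ω-regular games on finite game structures with one battery per player, for all capacities at once. The capacities and initial credits for which the system wins form an effectively Presburger-definable set, also when capacities are infinite. If both batteries start full, or both start empty, the least capacity that suffices against an environment of capacity $k$ is eventually either infinite or the sum of a linear and a periodic function of $k$. Its slope is rational and computable. As a special case of the definability theorem, fair simulation between one-counter nets is decidable. We prove no elementary bound on the running time. If the environment has two batteries and all batteries start empty, it is undecidable whether every finite $k$ can be met by a finite capacity.

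## 1. Introduction

*Energy games* [CdAHS03, BFL+08] model a system that spends and regains a resource while it interacts with an environment. The resource is stored in a battery, whose level starts at an *initial credit* and must never become negative. If the battery has a finite *capacity*, any excess is lost. Adding a qualitative requirement gives *ω-regular energy games* [CD12].

Amram, Maoz, Pistiner, and Ringert [AMPR20] solve these games by evaluating fixed-point formulas for a given capacity. They also determine how large a battery has to be: a capacity computable from the game is as good as an infinite one.

Their environment has no resource limits. Yet many specifications are realizable only under a quantitative assumption, e.g., that bursts of requests are limited by a token bucket, or that delays are bounded. Such an assumption gives the environment a battery of its own [KS22]. Its capacity $k$ is a design parameter, so the question of a sufficient capacity becomes a question about a function of $k$. Each value of this function can be computed from a finite game, but no finite number of these computations describes the whole function.

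Our main results are the following.

1. **A closed-form solution for one battery per player.** For every finite game structure and every ω-regular condition, we compute a Presburger formula that defines the capacities and initial credits of both players for which the system wins. Either capacity may also be infinite (Thm. 4.1).

2. **The least sufficient capacity.** Let $\mathit{cap}(k)$ be the least capacity that wins against an environment of capacity $k$, where both batteries start full or both start empty. Either $\mathit{cap}(k)=+\infty$ for all large $k$, or $\mathit{cap}(k+P)=\mathit{cap}(k)+S$ for some integers $P,S$ and all large $k$. One can decide which case holds and compute the constants, and hence the *exchange rate* $S/P$ between the batteries (Thm. 4.4).

The proof yields two further results.

3. **Monotone two-counter games.** Parity games with two integer counters, resets to parameters, and upward-closed Presburger targets have effectively Presburger-definable winning sets, uniformly in the parameters (Thm. 3.2).

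4. **Fair simulation.** Fair simulation between one-counter nets with parity acceptance is effectively Presburger-definable, and hence decidable (Cor. 4.2).

As an illustration, consider a game with a trivial ω-regular condition, in which the environment repeatedly chooses one of two moves. The first adds 2 units to its own battery and 3 to the system's. The second removes the same amounts. If both players run out together, the environment loses. With full batteries, $\mathit{cap}(k)=3\lfloor k/2\rfloor$. With empty batteries and $k=+\infty$, the system wins with an infinite capacity and loses with every finite one.

For one battery per player, we thus answer three questions:

1. Is some finite capacity always as good as an infinite one? (No)
2. Can one decide whether every finite capacity of the environment is met by a finite capacity of the system? (Yes)
3. Can the least such capacity be computed for all $k$ at once? (Yes)

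Question 2 becomes undecidable with a second battery for the environment and empty initial batteries (Prop. 4.5).

The core of the proof is geometric. Each state has a winning set in the plane of energy levels, bounded by a staircase. We show that the staircase consists of a bounded number of periodic pieces, with a bound *independent of the capacities*. A staircase is then described by a fixed number of integers, so nested fixed points can be computed by quantifying over staircases. The bounds we obtain are non-elementary, and we make no claim of efficiency.

### 1.1. Related Work

**1.1.1. Energy Games.** Finite capacities were introduced in [BFL+08]. They were combined with reachability objectives in [HMR19] and with ω-regular conditions in [AMPR20]. One can store the environment's level in the state and apply the bound of [AMPR20] for energy parity games. This shows that the finite values of $\mathit{cap}(k)$ are $O(k)$. It neither decides whether all values are finite nor determines their growth. Likewise, the recent polynomial algorithms for mean-payoff games (see [Com26]) solve one finite instance at a time.

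Games with several resources and parity conditions are decidable when all resources belong to one player [AMSS13, CRR14]. The winning credits are then upward closed in $\mathbb N^d$, and so have finitely many minimal elements. With opposing owners this finiteness is lost.

Kupferman and Shamash Halevy [KS22] studied games in which both players have resources, without ω-regular conditions. For unbounded accumulation, they proved decidability when each player has one resource and undecidability otherwise. They also considered fixed capacities. Thm. 4.1 adds arbitrary ω-regular conditions and treats the capacities as free variables.

**1.1.2. One-Counter Nets and the Belt Theorem.** With infinite capacities and no ω-regular condition, our games are essentially simulation games on one-counter nets; see [AAH+14] for the connection to energy games. Abdulla and Čerāns [AČ98] proved simulation decidable. The *belt theorem* [JMS99] confines the boundary of the simulation relation to straight strips, and the relation is effectively semilinear [JKM00]. Strong and weak simulation are PSPACE-complete for unit updates [HLMT16], and simulation is EXPSPACE-complete for binary updates [JOS23].

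These are the closest results to ours. The idea of following a winning and a losing point at a fixed offset, which we use in Lem. 3.6, comes from this line of work [JMS99, JOS23]. Our main new ingredient is Lem. 3.7, which bounds the number of periodic pieces wherever the boundaries of the game lie. We need this uniformity because capacities put boundaries arbitrarily far apart. It also lets us handle alternating fixed points. We know of no earlier decidability proof for fair simulation [HKR02] on one-counter nets.

## 2. Preliminaries

Unless stated otherwise, intervals are intervals of integers. We order $\mathbb Z^2$ componentwise.

### 2.1. Game Structures and Two-Sided Energy Objectives

As in [AMPR20], a *game structure* is a tuple $\langle\mathcal V,\mathcal X,\mathcal Y,\rho^e,\rho^s,\varphi\rangle$. Its states are the assignments to the finite set $\mathcal V=\mathcal X\uplus\mathcal Y$ of Boolean variables. In each round, the environment picks an input over $\mathcal X$ allowed by $\rho^e$, and then the system picks an output over $\mathcal Y$ allowed by $\rho^s$. Together they form the next state. A player with no allowed choice loses. The system wins an infinite play iff it satisfies the ω-regular condition $\varphi$, given by a deterministic parity automaton.

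**Definition 2.1** (Two-sided energy game). A *two-sided weighted game structure* is a game structure with two integer weight functions, $w^s$ and $w^e$, on transitions. It is played with capacities $c,k\in\mathbb N\cup\{+\infty\}$ and initial credits $c_0,k_0\in\mathbb N$, where $c_0\le c$ and $k_0\le k$.

The system's level starts at $c_0$, and a transition $\tau$ changes it from $\ell$ to $\min(c,\ell+w^s(\tau))$. The environment's level is defined in the same way from $k_0$, $k$, and $w^e$. The play ends after the first round that leaves some level negative. The environment then loses if its level is negative, and otherwise the system loses. All other plays are decided as in the game structure.

A winning strategy of the system remains winning when $c$ or $c_0$ increases, or when $k$ or $k_0$ decreases.

### 2.2. Parity Games and Presburger Arithmetic

In a *parity game*, the system wins an infinite play iff the least priority seen infinitely often is even. Parity games with finitely many priorities are determined, also on infinite graphs and with terminal positions [EJ91, Zie98]. A play that follows a player's winning strategy visits only positions that win for that player.

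*Presburger arithmetic* is the first-order theory of $(\mathbb Z,+,<)$. It is decidable, and every formula can be effectively rewritten as a Boolean combination of linear inequalities and congruences [Coo72]. We call a set *definable* if it has a Presburger definition.

## 3. Monotone Games Over the Plane

This section solves a general class of two-counter games. Sect. 3.1 defines it, Sect. 3.2 bounds the complexity of the winning sets, and Sect. 3.3 computes them. The proof of Lem. 3.7 appears in Appx. A.

### 3.1. Planar Games: Definition and Main Theorem

**Definition 3.1** (Planar game). A *planar game* has a finite set $Q$ of control states, each with a priority. Its positions are the pairs $(q,z)\in Q\times\mathbb Z^2$. There are three kinds of control states.

- A *choice state* has an owner and a finite nonempty set of moves $(d,q')\in\mathbb Z^2\times Q$. The owner picks one, and the play continues at $(q',z+d)$.
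- A *reset state* overwrites a specified coordinate of $z$ with a specified integer and passes to a specified control state.
- A *terminal state* $q$ has an upward-closed *target* $T_q\subseteq\mathbb Z^2$. The play ends, and the system wins iff $z\in T_q$.

Infinite plays are decided by the parity condition. The *winning set* $W_q$ consists of all $z$ such that the system wins from $(q,z)$.

Each $W_q$ is upward closed, since the available moves do not depend on $z$ and all updates are monotone.

In a *parametric* planar game, the reset values are components of a parameter vector $\bar p$. The targets are given by Presburger formulas $T_q(z,\bar p)$ that define upward-closed sets for every $\bar p$. The control states, moves, and priorities do not depend on $\bar p$.

**Theorem 3.2.** *Given a parametric planar game and a control state $q$, one can compute a Presburger formula that defines $\{(z,\bar p)\mid z\in W_q(\bar p)\}$.*

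We assume that every move adds $(0,0)$, $(\pm1,0)$, or $(0,\pm1)$. A longer move can be subdivided by new control states whose priority exceeds all others.

### 3.2. Winning Sets Are Simple

We say that the point $(x,y)$ lies in *column* $x-y$ at *height* $x$. An upward-closed set $U$ is *trivial* if it is $\emptyset$ or $\mathbb Z^2$. Otherwise, it has a point of least height $f_U(i)$ in each column $i$, and
$$(x,y)\in U\iff x\ge f_U(x-y).$$
Upward closure gives $f_U(i+1)-f_U(i)\in\{0,1\}$. We call any function $f:\mathbb Z\to\mathbb Z$ with this property a *curve*. For $j\geq1$, put
$$D_jf(i)=f(i+j)-f(i)\in[0,j].$$

**Definition 3.3** (Defects and simple sets). A column $i$ is a *$j$-defect* of a curve $f$ if $D_jf(i+1)\ne D_jf(i)$. It is a $j$-defect of a family of curves if it is a $j$-defect of some member. An upward-closed set is *$(P,B)$-simple* if it is trivial or its curve has at most $B$ $P$-defects.

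Equivalently, $i$ is a $j$-defect iff $D_1f(i+j)\neq D_1f(i)$. Hence, whenever $P$ divides $j$,
$$\text{if $i$ is a $j$-defect, then one of } i,\ i+P,\ \dots,\ i+j-P \text{ is a $P$-defect.}\tag{1}$$

**Proposition 3.4.** *Given $n,P_0,B_0$, one can compute $P,B$ with the following property. If a planar game has at most $n$ control states and $(P_0,B_0)$-simple targets, then all its winning sets are $(P,B)$-simple.*

The proof rests on a maximum principle for the slopes of the curves.

**Definition 3.5** (Coherence). Let $\mathcal F$ be a finite family of curves and $I$ a finite interval. A *node* is a pair $(f,i)\in\mathcal F\times I$, and its *$j$-slope* is $D_jf(i)$. A *$j$-chain* is a finite sequence of nodes in which consecutive nodes $(f,i)$ and $(g,i')$ satisfy
$$|i-i'|\le1\quad\text{and}\quad|f(i)-g(i')|\le j+1.$$
The family is *$j$-coherent on $I$* if every node, of $j$-slope $t$ say, starts two $j$-chains that each reach an endpoint of $I$: one with all $j$-slopes at least $t$, and one with all $j$-slopes at most $t$.

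**Lemma 3.6.** *Let $\mathcal F$ consist of the curves of the nontrivial winning sets of a planar game. If a finite interval $I$ contains no $j$-defect of the curve of any target, then $\mathcal F$ is $j$-coherent on $I$.*

*Proof.* Write $f_q$ for the curve of $W_q$. Suppose that $z\in W_q$ and $z'\notin W_q$. Take a winning strategy of the system from $(q,z)$ and one of the environment from $(q,z')$. Run two plays from these positions with the same moves. Each move is dictated by the strategy of the player who makes it, applied to the play that this player wins.

The two plays have the same control states. They must reach a reset or terminal state, since otherwise they would have the same infinite sequence of priorities and different winners. Up to the first such state, we obtain positions $(q_m,z_m)$ and $(q_m,z'_m)$ with
$$z_m\in W_{q_m},\qquad z'_m\notin W_{q_m},\qquad z'_m-z_m=z'-z.$$
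In particular, every $W_{q_m}$ is nontrivial. Each move changes the column and the height by at most 1.

Now let $(f_q,i)$ be a node of $j$-slope $t$. For the first chain, take $z$ in column $i$ at height $f_q(i)$, and $z'$ in column $i+j$ at height $f_q(i)+t-1$. If $z_m$ lies in column $i_m$ at height $x_m$, then
$$f_{q_m}(i_m)\le x_m\quad\text{and}\quad f_{q_m}(i_m+j)\ge x_m+t.$$
Thus $D_jf_{q_m}(i_m)\ge t$ and $f_{q_m}(i_m)\in[x_m-j,x_m]$. The pairs $(f_{q_m},i_m)$ therefore satisfy the conditions of a $j$-chain.

For the second chain, take $z'$ in column $i$ at height $f_q(i)-1$, and $z$ in column $i+j$ at height $f_q(i)+t$. If $z'_m$ lies in column $i_m$ at height $x_m$, then
$$f_{q_m}(i_m)\ge x_m+1\quad\text{and}\quad f_{q_m}(i_m+j)\le x_m+t+1.$$
Thus $D_jf_{q_m}(i_m)\le t$ and $f_{q_m}(i_m)\in[x_m+1,x_m+1+j]$. Again we obtain a $j$-chain.

If a chain reaches an endpoint of $I$, we stop it there. Otherwise, it ends inside $I$ on the curve $g$ of a reset or terminal state. The winning set of a reset state depends on one coordinate only, so its curve is $g(i)=a$ or $g(i)=i+a$ for some $a$. For both kinds of state, $D_jg$ is therefore constant on $I$, and we continue along $g$ to an endpoint. ∎

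The next lemma is the combinatorial heart of the paper.

**Lemma 3.7.** *Given $n\geq0$ and $P_0\geq1$, one can compute $P,B,R$, with $P_0\mid P$ and $P\le R$, such that the following holds. Let a family of at most $n$ curves be $j$-coherent on a finite interval $I$ for all positive multiples $j\le R$ of $P_0$. Then $I$ contains at most $B$ $P$-defects of the family.*

*Proof of Prop. 3.4.* Take $P,B,R$ from Lem. 3.7. Call a column $i$ *critical* if $[i,i+R-1]$ contains a $P_0$-defect of a target. There are at most $L=nB_0R$ critical columns. By (1) and Lem. 3.6, Lem. 3.7 applies to the curves of the winning sets on every finite interval without critical columns. Every finite interval therefore contains at most $L+(L+1)B$ of their $P$-defects, and so does $\mathbb Z$. ∎

### 3.3. Computing the Winning Sets

Definable families and families of uniformly simple sets are closely related.

**Lemma 3.8.**

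1. *Given a formula $T(z,\bar p)$ that defines an upward-closed set for every $\bar p$, one can compute $P,B$ such that all these sets are $(P,B)$-simple.*
2. *Given $P,B$, one can compute a formula $X(z,\bar r)$ that defines an upward-closed set $X_{\bar r}$ for every $\bar r$, such that every $(P,B)$-simple set is some $X_{\bar r}$.*

*Proof.* For the first part, consider the statement "$T(\cdot,\bar p)$ is nontrivial and its curve $f$ satisfies $D_1f(i)=1$". It is definable in $(i,\bar p)$. Rewrite it as a Boolean combination of $m$ inequalities and of congruences whose moduli divide some $P$. For fixed $\bar p$, each inequality changes its truth value at most once as $i$ grows. Hence the statement has different values at $i$ and $i+P$ for at most $B=mP$ columns $i$.

For the second part, let $f$ have at most $B$ $P$-defects. Along each residue class modulo $P$, the value $D_Pf$ changes at most $B$ times. The set with curve $f$ is therefore a union of at most $P(B+1)$ sets of the form
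$$\{(x,y)\mid x-y\in J,\quad x-y\equiv a\ (\mathrm{mod}\ P),\quad Px\ge t(x-y)+b\}.$$
Here $J$ is a possibly unbounded interval, $a,t\in[0,P]$, and $b\in\mathbb Z$. Let $\bar r$ list these data, with flags for unbounded intervals and for the trivial sets. Since $t$ takes finitely many values, the union is definable in $(x,y,\bar r)$. Let $X_{\bar r}$ be its upward closure. ∎

*Proof of Thm. 3.2.* We use induction on the number of nonterminal states. If there are none, then $W_q=T_q$. Otherwise, let $u$ be a nonterminal state whose priority is least among the nonterminal states.

For an upward-closed set $X$, let $G[X]$ be the game in which $u$ is made terminal with target $X$. Let $\Phi(X)$ be the set of all $z$ such that the system can ensure that the original move from $(u,z)$ leads to a position it wins in $G[X]$.

Each player's winning strategy stays within that player's winning positions, so it also wins in $G[W_u]$. Hence $G[W_u]$ has the same winning sets as the original game, and $\Phi(W_u)=W_u$.

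Suppose that the priority of $u$ is even, and let $\Phi(X)=X$. From $(u,z)$ with $z\in X$, the system moves to a position that it wins in $G[X]$ and follows a winning strategy there. If the play returns to $u$, it does so at a point of $X$, and the system starts again. A play with infinitely many returns is winning by the choice of $u$. Any other play ends with a winning play of $G[X]$ that avoids $u$. Thus $X\subseteq W_u$. If the priority of $u$ is odd, the same argument for the environment shows that $W_u\subseteq X$. So $W_u$ is the greatest or the least fixed point of $\Phi$, respectively.

By Lem. 3.8(1) and (1), we can compute $P_0,B_0$ such that all targets are $(P_0,B_0)$-simple for all $\bar p$. Prop. 3.4 gives $P,B$ such that $W_u(\bar p)$ is $(P,B)$-simple for all $\bar p$. It therefore belongs to the family $X_{\bar r}$ of Lem. 3.8(2). Consequently,
$$z\in W_u\iff\begin{cases}\exists\bar r\ \big(\Phi(X_{\bar r})=X_{\bar r}\ \wedge\ z\in X_{\bar r}\big)&\text{if the priority of $u$ is even,}\\[2pt] \forall\bar r\ \big(\Phi(X_{\bar r})=X_{\bar r}\ \rightarrow\ z\in X_{\bar r}\big)&\text{if it is odd.}\end{cases}$$

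The game $G[X_{\bar r}]$ is parametric in $(\bar p,\bar r)$ and has fewer nonterminal states. By induction, $\Phi(X_{\bar r})$ is effectively definable, and hence so is $W_u$. Applying the induction hypothesis to $G[W_u]$ gives the other winning sets. ∎

## 4. Solving Two-Sided Energy Games via Planar Games

Given a two-sided weighted game structure and a state $s$, we solve two problems.

- **P1** *The parametric decision problem:* describe all capacities and credits for which the system wins from $s$.
- **P2** *The minimum capacity problem:* compute the least winning $c$ as a function of $k$.

### 4.1. All Capacities and Credits at Once

**Theorem 4.1.** *Given a two-sided weighted game structure and a state $s$, one can compute a Presburger formula that defines*
$$\{(c,k,c_0,k_0)\in\mathbb N^4\mid c_0\le c,\ k_0\le k,\ \text{the system wins from }s\}.$$
*The same holds for the three sets obtained by fixing $c$, $k$, or both to $+\infty$.*

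*Proof.* We construct a planar game whose coordinate $x$ represents the system's level and whose coordinate $y$ represents the *negative* of the environment's level. Its main control states are those of the product of the game structure with the automaton for $\varphi$. They carry the automaton's priorities, and all auxiliary states get a larger priority.

A round consists of the choice of an input, the choice of an output, and the addition of $(w^s,-w^e)$. A deadlock of the environment or of the system leads to the target $\mathbb Z^2$ or $\emptyset$, respectively. Four optional actions follow the addition, in this order:

1. The system may stop the play with target $\{y\ge1\}$.
2. The environment may stop the play with target $\{x\ge0\}$.
3. If $c$ is finite, the environment may reset $x$ to $c$.
4. If $k$ is finite, the system may reset $y$ to $-k$.

The play starts at the point $(c_0,-k_0)$. We claim that the two games have the same winner.

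Suppose that the system wins the energy game. In the planar game, it chooses the same outputs, takes action 1 iff $y\ge1$, and takes action 4 iff $y<-k$. At the start of every round, $-y$ equals the environment's level. Also, $x$ is at least the system's level, whether or not action 3 was taken. If the environment's level becomes negative, action 1 wins. Otherwise, the system's level is nonnegative because its strategy is winning, so action 2 loses for the environment. Deadlocks and infinite plays are decided as in the energy game.

Suppose that the environment wins the energy game. It chooses the same inputs, takes action 2 iff $x<0$, and takes action 3 iff $x>c$. At the start of every round, $x$ equals the system's level and $-y$ is at least the environment's level. The latter level never becomes negative, so action 1 loses for the system. If the system's level becomes negative, action 2 wins. All other plays are decided as in the energy game.

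The energy game is a parity game on a countable graph, so it is determined. This proves the claim, and Thm. 3.2 completes the proof. ∎

Every first-order question about winning capacities and credits is therefore decidable. Examples are "for every $k$ some $c$ wins" and "some $c$ wins against every $k$".

We next take both capacities infinite. A *one-counter net* is a finite automaton whose transitions also add integers to a counter that must stay nonnegative. In the *fair simulation* game on two nets with parity acceptance, Spoiler takes a transition of the first net, and Duplicator answers with an equally labelled transition of the second. A player who cannot move loses. Duplicator wins an infinite play iff the first run is rejecting or the second is accepting.

**Corollary 4.2.** *For two one-counter nets with parity acceptance and a state of each, the pairs of counter values from which Duplicator wins form an effectively definable set. In particular, fair simulation is decidable.*

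*Proof.* Let the environment choose Spoiler's transitions and the system choose Duplicator's, with the counter updates as weights and $c=k=+\infty$. Also allow the system an answer with $w^s=0$ that leads to a losing sink with zero weights. The system then has no deadlocks, and the first illegal counter update loses for the player who makes it. Duplicator's condition on infinite plays is ω-regular, so Thm. 4.1 applies. ∎

**Remark 4.3** (Refills and bounded delays). Thm. 4.1 also holds if some transitions refill a finite battery at the end of the round. Such a refill is a compulsory reset after action 4, and it preserves the invariants of the proof. This covers the assumption that the environment visits a set $J$ at least once every $k$ rounds: its battery loses one unit per round and is refilled in $J$.

### 4.2. The Least Sufficient Capacity

Fix one of two conventions: both batteries start full, or both start empty. For $k\in\mathbb N$, let $\mathit{cap}(k)$ be the least finite $c$ with which the system wins from $s$, and $+\infty$ if there is none.

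**Theorem 4.4.** *For every two-sided weighted game structure and state $s$, one of the following holds.*

1. *There is $k^*$ such that $\mathit{cap}(k)=+\infty$ for all $k\ge k^*$.*
2. *All values of $\mathit{cap}$ are finite, and there are integers $k^*$, $P\ge1$, and $S\ge0$ such that $\mathit{cap}(k+P)=\mathit{cap}(k)+S$ for all $k\ge k^*$.*

*One can decide which case holds and compute the constants.*

*Proof.* The function $\mathit{cap}$ is nondecreasing. By Thm. 4.1, its finite part has an effectively definable graph. We can thus decide whether it takes the value $+\infty$, and if so find the first $k^*$ at which it does.

Otherwise, $\mathit{cap}$ is a definable function from $\mathbb N$ to $\mathbb N$. By quantifier elimination, it is eventually affine on each residue class modulo some $P$. As it is nondecreasing, all these affine functions have the same slope. This gives case 2. For given $k^*,P,S$, the identity in case 2 is a Presburger sentence, so we can find the constants by enumeration. ∎

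In case 2, $\mathit{cap}(k)=(S/P)\,k+O(1)$. So the required capacity cannot grow logarithmically or at an irrational rate, and $\mathit{cap}(k)/k$ always converges.

### 4.3. A Third Battery

Now give the environment two batteries, each of capacity $k$. It loses if either becomes negative no later than the system's battery. The next proof adapts the usual encoding of zero tests by races (cf. [AAH+14, KS22]) to finite capacities.

**Proposition 4.5.** *With two batteries for the environment and one for the system, all initially empty, it is undecidable whether for every $k\in\mathbb N$ the system wins with some $c\in\mathbb N$.*

*Proof.* We simulate a deterministic two-counter machine, whose halting problem is undecidable [Min67]. Let $a_1,a_2$ be the environment's levels and $e$ the system's.

- An increment of counter $h$ adds 1 to $a_h$ and to $e$.
- At a test-and-decrement of counter $h$, the environment either subtracts 1 from $a_h$ and $e$, or claims that the counter is zero.
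- The system may challenge a zero claim. It pays one unit, after which $e$ and $a_{3-h}$ each fall by one in every round. The challenge wins iff $e>a_{3-h}$ held when it was made.
- The condition $\varphi$ forbids the halting state, which is a sink with zero weights.

Suppose that the machine halts with counters at most $k$. The environment simulates it faithfully. Then $e\le a_1+a_2$ throughout, so every challenge fails, and the environment wins for every $c$.

Suppose that the machine does not halt. Take $c=2k+1$, and let the system challenge exactly when the challenge wins. Before a challenge, $e\ge a_1+a_2$ holds, and the inequality is strict once a battery of the environment has been truncated. Each $a_h$ is at most the true counter value, so a false decrement loses for the environment. At a false zero claim, either $a_h>0$ or a truncation has occurred. In both cases $e>a_{3-h}$, so the challenge wins. Every other play follows the machine's run, and the system wins it. ∎

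## 5. Conclusion

With one battery per player, an ω-regular energy game has a single computable Presburger description that covers all capacities and credits. The sufficient capacity of the one-sided setting is replaced by an exact function of the environment's capacity, which is eventually infinite or has a rational exchange rate. The reason is that winning sets of monotone two-counter games have a bounded number of periodic pieces, uniformly in all parameters.

**Future Work.** The complexity of P1, P2, and fair simulation remains open. For infinite capacities and binary weights, deciding the winner is EXPSPACE-hard by [JOS23], and we give no elementary upper bound. We also leave open whether winning strategies can be defined by Presburger formulas uniformly in the capacities.

## Appendix A. Proof of Lem. 3.7

We divide the proof into two parts. Part 1 treats curves that stay close together. Part 2 shows, by induction on the number of curves, that only boundedly many defects occur elsewhere. We first collect four facts.

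**Claim A.1.** *Let $\mathcal F$ be $j$-coherent on $I$.*

- (a) *$\mathcal F$ is $j$-coherent on every subinterval of $I$.*
- (b) *Let $i_1\le i\le i_2$ be columns of $I$. Every $j$-slope in column $i$ lies between the least and the greatest $j$-slope that occur in columns $i_1$ and $i_2$.*
- (c) *Suppose that $\mathcal F=\mathcal F_1\uplus\mathcal F_2$, and that $f(i)-g(i)>j+2$ for all $f\in\mathcal F_1$, $g\in\mathcal F_2$, and $i\in I$. Then both parts are $j$-coherent on $I$.*

*Moreover, for any family of curves:*

- (d) *If $P\mid P'$ and an interval contains at most $C$ $P$-defects, then it contains at most $(C+1)P'$ $P'$-defects.*

*Proof.* A chain cannot skip a column. Stopping it at the first endpoint of a subinterval gives (a) and (b). Consecutive nodes $(f,i),(g,i')$ of a chain satisfy $|f(i)-g(i)|\le j+2$, which gives (c). For (d), disregard the last $P'$ columns of the interval. By (1), each remaining $P'$-defect lies among the $P'$ columns that end at some $P$-defect of the interval. ∎

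### Part 1: Curves That Stay Close

The *spread* of $\mathcal F$ in column $i$ is $\max_{f,g\in\mathcal F}|f(i)-g(i)|$.

**Claim A.2.** *Let $\mathcal F$ have at most $n$ curves and spread at most $\Delta$ throughout $I$. Put*
$$N=(2\Delta+1)^n,\qquad L=NP_0,\qquad m=N(L+1).$$
*Suppose that $\mathcal F$ is $j$-coherent on $I$ for all positive multiples $j\le L$ of $P_0$. Then, for every positive multiple $P'$ of $P_0\cdot N!$, the interval $I$ contains at most $(m+1)L+2mP'$ $P'$-defects.*

*Proof.* We may assume that $\mathcal F$ is nonempty. For each such $j$ and each $t\in[0,j]$, let
$$E_{j,t}=\{i\in I\mid D_jf(i)=t\text{ for all }f\in\mathcal F\}.$$
There are at most $m$ such sets, and each is an interval by Claim A.1(b). Only the last column of $E_{j,t}$ can be a $j$-defect. Since $j\mid P'$, it contains at most $2P'$ $P'$-defects by Claim A.1(d).

Fix $f_1\in\mathcal F$. The vector $(f(i)-f_1(i))_{f\in\mathcal F}$ takes at most $N$ values on $I$. If $[i,i+L]\subseteq I$, then two of the columns $i,i+P_0,\dots,i+NP_0$ have the same vector. The earlier of the two belongs to some $E_{j,t}$. Hence the columns of $I$ outside all the $E_{j,t}$ form at most $m+1$ intervals, each with at most $L$ columns. ∎

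### Part 2: The Induction

*Proof of Lem. 3.7.* For $n=0$, take $P=R=P_0$ and $B=0$. Let $n\ge1$, and let $P,B,R$ be the constants for $n-1$. Define, in this order,
$$\gamma=R+P+2,\qquad C=2B(n^2+n+1),\qquad A=n(C+1)(2P+2),$$
$$\Delta=n(n\gamma+2A+2)+P.$$
Take $N,L,m$ from Claim A.2 for this $\Delta$. We show that the lemma holds for $n$ with
$$P'=P\cdot N!,\qquad R'=\max(R,L,P'),$$
$$B'=(4P+2)\big(2(C+1)P'+(m+1)L+2mP'\big).$$

Let $\mathcal F$ be a nonempty family of at most $n$ curves that is $j$-coherent on $I$ for all positive multiples $j\le R'$ of $P_0$. In Steps 1–5, *slope*, *chain*, and *defect* refer to the period $P$. A chain *crosses* an interval if it stays in the interval and visits both endpoints. Such a chain contains a subchain that crosses any given subinterval.

**Step 1: A chain of maximal slope.** We partition $I$ into at most $4P+2$ intervals $K$, each with a number $t\in[0,P]$, such that

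- all slopes on $K$ are at most $t$, and
- $K$ is crossed by a chain all of whose nodes have slope $t$.

By Claim A.1(b), the function $i\mapsto\max_fD_Pf(i)$ is first nonincreasing and then nondecreasing on $I$. Its values lie in $[0,P]$, so $I$ splits into at most $2P+1$ intervals on which it is constant.

Let $[a,b]$ be one of them, with value $t$. By coherence on $[a,b]$, each of its columns is joined to $a$ or to $b$ by a chain of slope $t$ inside $[a,b]$. Let $i^*$ be the greatest column joined to $a$; the column $a$ itself qualifies. Then a chain of slope $t$ crosses $[a,i^*]$. If $i^*<b$, then $i^*+1$ is joined to $b$, so a chain of slope $t$ crosses $[i^*+1,b]$. This gives the partition. We fix one interval $K$ and its $t$.

**Step 2: Potentials.** Define the *potential* of a node $(f,i)$ as the rational number
$$h_f(i)=\frac1P\sum_{l=0}^{P-1}f(i+l)-\frac{t\,i}{P}.$$
For $i\in K$,
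$$h_f(i+1)-h_f(i)=\frac{D_Pf(i)-t}{P}\in[-1,0].\tag{2}$$
So potentials never increase along $K$, and they stay constant where the slope is $t$. The average in the definition lies between $f(i)$ and $f(i)+P$. Hence
$$\big|(h_f(i)-h_g(i))-(f(i)-g(i))\big|\le P.\tag{3}$$
For the same reason, the potentials of consecutive nodes of a chain differ by at most $(P+1)+P+1=2P+2$.

**Step 3: Few defects while a zone separates the curves.** For a real number $\beta$, consider the *zone* of potentials $[\beta,\beta+n\gamma)$. In a given column, a curve is *above* the zone if its potential is at least $\beta+n\gamma$, and *below* it if its potential is less than $\beta$. Let $J_\beta$ be the set of columns of $K$ in which some curve is above the zone and some curve is below it. By (2), the first requirement defines an initial segment of $K$ and the second a final segment. So $J_\beta$ is an interval.

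We claim that $J_\beta$ contains at most $C$ defects. Cut the zone into $n$ half-open bands of width $\gamma$. By (2), each curve passes each of the $n+1$ borders at most once. Thus $J_\beta$ splits into at most $n^2+n+1$ intervals on which no curve passes a border.

On each of them, at most $n-2$ curves lie in the zone, so one band is empty throughout. This band divides $\mathcal F$ into two nonempty parts. By (3), curves from different parts differ by more than $\gamma-P=R+2$. By Claim A.1(a) and (c), the induction hypothesis applies to both parts. So the interval contains at most $2B$ defects, and the claim follows.

**Step 4: A chain of slope $t$ drifts little.** We claim that the potentials along any chain of slope $t$ inside $J_\beta$ differ by at most $A$.

By Step 3, for each curve $f$, the set $\{i\in J_\beta\mid D_Pf(i)=t\}$ is a union of at most $C+1$ intervals. By (2), $h_f$ is constant on each of them. The chain therefore takes at most $n(C+1)$ distinct potentials. Consecutive ones differ by at most $2P+2$, which proves the claim.

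**Step 5: A large spread leaves few defects on one side.** Suppose that the spread in a column $i_0\in K$ exceeds $\Delta$. We claim that $[\min K,i_0]$ or $[i_0,\max K]$ contains at most $C$ defects.

By (3), the largest and smallest potentials in column $i_0$ differ by more than $n(n\gamma+2A+2)$. So two potentials that are adjacent in sorted order differ by more than $n\gamma+2A+2$. Choose $\beta$ so that the zone is centered between them. Then $i_0\in J_\beta$, and every potential in column $i_0$ is greater than $\beta+n\gamma+A+1$ or less than $\beta-A-1$.

By Step 1, some chain of slope $t$ crosses $J_\beta$. It has a node in column $i_0$, and there are two cases.

- *This node is above the zone.* By Step 4, some curve has potential greater than $\beta+n\gamma+1$ in the last column $r$ of $J_\beta$. Suppose that $r+1\in K$. By (2), this curve is still above the zone in column $r+1$, and a curve that was below it is still below. Then $r+1\in J_\beta$, a contradiction. Hence $[i_0,\max K]\subseteq J_\beta$.

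- *This node is below the zone.* By Step 4, some curve has potential less than $\beta-1$ in the first column $l$ of $J_\beta$. Suppose that $l-1\in K$. By (2), this curve is also below the zone in column $l-1$, and a curve that is above it in column $l$ is also above it in column $l-1$. Then $l-1\in J_\beta$, a contradiction. Hence $[\min K,i_0]\subseteq J_\beta$.

In both cases, the claim follows from Step 3.

**Step 6: Counting.** Remove from $K$ its longest initial segment with at most $C$ $P$-defects and its longest final segment with at most $C$ $P$-defects. By Claim A.1(d), each of these contains at most $(C+1)P'$ $P'$-defects. By Step 5, the remaining interval has spread at most $\Delta$ throughout. By Claim A.2, it contains at most $(m+1)L+2mP'$ $P'$-defects. Summing over the at most $4P+2$ intervals $K$ gives the bound $B'$. ∎
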